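# Universality of the partial transpose and realization of PPT superchannels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource theory based on the positive partial transpose (PPT), free transformations of quantum channels have been defined in two ways: as networks of completely PPT-preserving channels with memory, and as combs whose Choi operator is PPT. We determine how these definitions are related for finite-dimensional inputs and outputs. First, for any number of rounds, every PPT comb is a limit of PPT networks. It is exactly a PPT network if its Choi operator and the partial transpose of that operator are positive definite. Second, we exhibit a PPT superchannel that has no exact realization, even with infinite-dimensional memory, answering a question of Gour and Scandolo. The same example shows that the approximation theorem fails for separable operations. It follows from the first result that the optimal fidelity of adaptive PPT-assisted entanglement generation with finitely many channel uses is given by a semidefinite program. Semidefinite constraints also determine, up to one unit, the Schmidt rank needed for exact sequential simulation of any process with a positive definite Choi operator. The main tool is a universality theorem. Every linear bijection between matrix algebras that preserves Hermiticity and trace, and maps some positive definite element to a positive definite element, is reproduced to any accuracy by the partial transpose acting on a reversibly encoded copy of the system.

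## I. INTRODUCTION

### A. Background

The completely PPT-preserving channels of Rains [1] are useful in entanglement theory for two reasons. They can be composed into protocols, which include all local operations and classical communication. They are also described by semidefinite constraints. For manipulating a state, one channel suffices and both advantages are available together. For manipulating a channel, a protocol has several rounds, and the two advantages lead to different definitions.

Wang and Wilde [2] built their free superchannels from PPT pre-processing and post-processing connected by a bipartite memory. They defined exact sequential simulation through longer chains of the same kind, and PPT-assisted communication is defined similarly [3]. These definitions are operational. However, the memory is unbounded and the unknown channels are multiplied together, so there is no evident way to optimize over the protocols. Ref. [2] approached the simulation cost through additivity of the $\kappa$-entanglement, which was later shown to fail [4, 5]. The exact cost of states has since been determined [4, 6], but that problem involves only one round.

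The second definition asks only that the Choi operator of the whole protocol be PPT. It was used for codes by Leung and Matthews [7], for superchannels by Gour and Scandolo [8], and recently for channel discrimination [9]. It gives semidefinite programs, but a priori only relaxations of the operational problems.

Without the PPT constraint the two descriptions agree, by the realization theorem for quantum combs [10, 11]. Its proof keeps a purification of the past in memory. This fails under the PPT constraint, because every purification of a correlated bipartite state has a non-positive partial transpose, however the purifying system is divided. Gour and Scandolo [8] asked whether every PPT superchannel nevertheless has a realization of the Wang–Wilde type. To our knowledge, both this question and its approximate version have remained open. The corresponding distinction in general resource theories is studied in [12].

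### B. Summary of results

We show that the answer to the exact question is no, and that the answer to the approximate question is yes for any number of rounds. All inputs and outputs are finite-dimensional.

After giving definitions in Section II, we prove in Section III that the partial transpose is universal (Theorem 1). Let $T$ be a linear bijection between matrix algebras that preserves Hermiticity and trace and keeps some positive definite state positive definite. A system on which positivity under $T$ plays the role of the PPT condition can be encoded in a bipartite system and decoded without error, by channels arbitrarily close to free ones. Thus the PPT theory contains, to any accuracy, every resource theory of this form.

In Section IV we use such a system as a memory. We obtain that every PPT comb is a limit of PPT networks, and is exactly a PPT network when its Choi operator and its partial transpose are positive definite (Theorem 6). The Appendix extends Theorems 1 and 6 to any number of parties.

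In Section V we construct a PPT superchannel with no exact realization (Theorem 7). The operational class is therefore dense in the semidefinite class but is not closed.

In Section VI we deduce that the semidefinite relaxations of adaptive PPT-assisted tasks with continuous figures of merit are tight. We also characterize, up to one unit of Schmidt rank, the $n$-shot exact sequential cost of [2] for all bipartite channels and processes with memory whose Choi operator is positive definite (Theorem 9). These programs grow with $n$ and are not single-letter formulas.

## II. PPT COMBS, PPT NETWORKS, AND TWISTED SYSTEMS

### A. Combs and networks

Systems are finite-dimensional unless stated otherwise. A bipartite system is divided between Alice and Bob and has a fixed product basis; either share may be trivial. The map $\Gamma$ transposes all of Bob's factors, and we write $F^\Gamma=\Gamma(F)$. It fixes diagonal operators. It also preserves the Hilbert–Schmidt inner product and the entrywise norm $\|F\|_{\ell_1}=\sum_{j,k}|F_{jk}|$.

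The Choi operator of a map $\mathcal N$ is $J^{\mathcal N}=\sum_{j,k}|j\rangle\langle k|\otimes\mathcal N(|j\rangle\langle k|)$. A *PPT channel* is a channel $\mathcal P$ between bipartite systems for which $\Gamma\mathcal P\Gamma$ is completely positive (CP). Equivalently, $(J^{\mathcal P})^\Gamma\ge0$.

**Definition 1 (PPT comb).** An $n$-round comb with bipartite inputs $X_1,\dots,X_n$ and outputs $Y_1,\dots,Y_n$ is an operator $J\ge0$ for which there are operators $J_k$ on $X_1Y_1\cdots X_kY_k$ satisfying
$$
J_n=J,\qquad J_0=1,\qquad \operatorname{Tr}_{Y_k}J_k=J_{k-1}\otimes I_{X_k}. \tag{1}
$$
It is a *PPT comb* if $J^\Gamma\ge0$.

**Definition 2 (PPT network).** A *PPT network* is a sequence of PPT channels $\mathcal P^{(k)}:M_{k-1}X_k\to M_kY_k$, for $k=1,\dots,n$. The memories $M_k$ are bipartite, and $M_0,M_n$ are trivial. The network *realizes* the Choi operator of its serial composition.

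Every PPT network realizes a PPT comb. For $n=2$, inserting a channel from $Y_1$ to $X_2$ gives a superchannel. Definition 1 then describes the PPT superchannels of [8], and Definition 2 describes those with PPT pre-processing and post-processing. For fixed input and output dimensions, convergence of Choi operators implies uniform convergence of the outcome probabilities of all adaptive tests.

### B. Twisted systems

**Definition 3 (Twisted system).** A *twisted system* is a triple $(\mathcal A_0,\mathcal A_1,T)$. Each $\mathcal A_i$ is a $*$-algebra of matrices containing the identity. The map $T:\mathcal A_0\to\mathcal A_1$ is a linear bijection preserving Hermiticity and trace. We require a state $\sigma\in\mathcal A_0$ with $\sigma>0$ and $T(\sigma)>0$.

A bipartite system is a twisted system with $T=\Gamma$. Tensor products are taken componentwise.

**Definition 4 (Free channels).** Given two twisted systems and a channel $\mathcal G:\mathcal A_0\to\mathcal A_0'$, set $\mathcal G^\sharp=T'\mathcal GT^{-1}$. The channel is *free* if $\mathcal G^\sharp$ is CP. It is *$\varepsilon$-free* if $\mathcal G^\sharp+\varepsilon\mathcal Q^\sharp$ is CP for some free channel $\mathcal Q$.

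Free channels are closed under composition and tensor product. Between bipartite systems they are exactly the PPT channels. We use two elementary facts.

**(F1)** An $\varepsilon$-free channel equals $(1+\varepsilon)\mathcal G'-\varepsilon\mathcal Q$ with $\mathcal G',\mathcal Q$ free. It is therefore within $2\varepsilon$ of a free channel in diamond norm. Expanding the product shows that a composition of two $\varepsilon$-free channels is $2\varepsilon(1+\varepsilon)$-free.

**(F2)** Let $\omega>0$ belong to a matrix algebra $\mathcal A$. The map $x\mapsto\operatorname{Tr}[\omega x]I+\Xi(x)$ is CP for every Hermiticity-preserving $\Xi$ of sufficiently small norm, with the operator norm on the output. The threshold depends only on $\mathcal A$ and $\omega$. Indeed, on each simple summand of $\mathcal A$, the Choi operator of the first term has a positive lower bound independent of the output dimension.

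## III. UNIVERSALITY OF THE PARTIAL TRANSPOSE

**Theorem 1 (Universality).** *For every twisted system $\mathsf S$ and every $\varepsilon>0$, there are a finite-dimensional bipartite system $M$ and $\varepsilon$-free channels $\mathcal E:\mathsf S\to M$ and $\mathcal D:M\to\mathsf S$ such that $\mathcal D\mathcal E=\mathrm{id}$.*

**Remark 1.** By (F1), the maps $\mathcal G\mapsto\mathcal E\mathcal G\mathcal D$ and $\mathcal P\mapsto\mathcal D\mathcal P\mathcal E$ translate free channels on $\mathsf S$ into PPT channels and back, up to an error $O(\varepsilon)$. Every state $\rho$ also satisfies
$$
\Big|\log_2\|\mathcal E(\rho)^\Gamma\|_1-\log_2\|T(\rho)\|_1\Big|\le\log_2(1+2\varepsilon).
$$
For example, take $T$ to be the discrete Wigner transform in odd dimension. The mana [13] of every state is then, to any accuracy, the logarithmic negativity of its encoding.

The proof first dilates $T$ to a Hilbert–Schmidt isometry. In random bases, that isometry is almost a permutation of matrix entries, and we show that such permutations can be implemented by $\Gamma$.

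One may view $\Gamma$ as a simultaneous exchange of messages between the ket and the bra of an operator. The analogy with instantaneous nonlocal computation [14] motivated our approach, although we use no result from that subject.

### A. Dilation to a rotation

A *rotation* is a Hermiticity-preserving Hilbert–Schmidt isometry $O$ of the $d\times d$ matrices with $O(I)=I$. It preserves the trace, and so defines a twisted system $\mathsf S_O$.

**Proposition 2 (Dilation).** *For every twisted system $\mathsf S$ and $\varepsilon>0$, there are a rotation $O$, an $\varepsilon$-free channel $\mathcal E:\mathsf S\to\mathsf S_O$, and a free channel $\mathcal D:\mathsf S_O\to\mathsf S$ with $\mathcal D\mathcal E=\mathrm{id}$.*

**Proof.** We adjust Hilbert–Schmidt norms by adding terms of small trace norm to states and terms of small operator norm to observables.

For Hermitian $x\in\mathcal A_0$ and $y\in\mathcal A_1$, write
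$$
x_0=x,\qquad x_1=T(x),\qquad y_0=T^\dagger(y),\qquad y_1=y.
$$
Then $\operatorname{Tr}x_0y_0=\operatorname{Tr}x_1y_1$ and $T^\dagger(I)=I$. Put $\nu=\dim\mathcal A_0+1$. Every positive semidefinite quadratic form on a real space of dimension less than $\nu$ can be written as $\|C(\cdot)\|_2^2$, where $C$ is a linear map into the traceless real diagonal $\nu\times\nu$ matrices.

Suppose that $\mathcal A_i$ acts on $\mathbb C^{h_i}$. For large integers $K,L$, set $K_0=h_1K$ and $K_1=h_0K$, and let
$$
\mathbb C^d=\mathbb C^{h_0h_1K}\oplus\mathbb C^\nu\oplus(\mathbb C^\nu\otimes\mathbb C^L).
$$
For each $i$, identify the first summand with $\mathbb C^{h_i}\otimes\mathbb C^{K_i}$. Let $\Pi$ project onto the second summand.

*States.* Let $\tau_1=I/K_1$, and let $\tau_0$ be maximally mixed on a subspace of $\mathbb C^{K_0}$ of dimension $\lceil\sqrt K\rceil$. For large $K$, the form
$$
\|x_0\|_2^2/\lceil\sqrt K\rceil-\|x_1\|_2^2/K_1
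$$
is positive semidefinite. Write it as $\|\Theta(x)\|_2^2$ as above, noting that $\Theta\to0$ as $K\to\infty$. Define
$$
\iota_0(x)=(x_0\otimes\tau_0)\oplus0\oplus0,\qquad
\iota_1(x)=(x_1\otimes\tau_1)\oplus\Theta(x)\oplus0.
$$
These operators have equal traces and equal Hilbert–Schmidt norms, and both are orthogonal to $\Pi$.

*Observables.* On the hyperplane $\operatorname{Tr}[T(\sigma)y]=0$, define
$$
q_i(y)=K_i\|y_i\|_2^2+\frac{(K_i\operatorname{Tr}y_i)^2}{\nu L}.
$$
Choose $C_i$ as above with $\|C_i(y)\|_2^2=q_{1-i}(y)$, and set
$$
p_i(y)=(y_i\otimes I_{K_i})\oplus0\oplus\left(-\frac{K_i\operatorname{Tr}y_i}{\nu L}I+C_i(y)\otimes\frac{I_L}{\sqrt L}\right).
$$
Both $p_0(y)$ and $p_1(y)$ are traceless and orthogonal to $\Pi$, and both have squared norm $q_0(y)+q_1(y)$. Moreover, $\operatorname{Tr}[p_i(y)\iota_i(x)]=\operatorname{Tr}x_iy_i$ does not depend on $i$.

It follows that $\|\alpha I+\beta\Pi+\iota_i(x)+p_i(y)\|_2$ does not depend on $i$, for all real $\alpha,\beta$. Hence there is a rotation $O$ with
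$$
O(\Pi)=\Pi,\qquad O\iota_0=\iota_1,\qquad Op_0=p_1 .
$$
Extend $p_i$ by $p_i(I)=I$, and extend all maps complex-linearly.

Take $\mathcal E=\iota_0$. The channel $\mathcal Q(x)=\operatorname{Tr}[x]\Pi/\nu$ is free, and
$$
(\mathcal E^\sharp+\varepsilon\mathcal Q^\sharp)(x_1)=(x_1\otimes\tau_1)\oplus\big(\Theta(x)+\varepsilon\operatorname{Tr}[x_1]I/\nu\big)\oplus0 .
$$
By (F2) this map is CP for large $K$, independently of $L$. Fix such a $K$.

The three summands of $p_i(y)$ are $y_i\otimes I$, $\operatorname{Tr}[T(\sigma)y]I$, and $\operatorname{Tr}[T(\sigma)y]I$ plus a term whose norm tends to zero as $L\to\infty$. Since $\operatorname{Tr}[T(\sigma)y]=\operatorname{Tr}[\sigma y_0]$, fact (F2) shows that both maps $y_i\mapsto p_i(y)$ are unital and CP for large $L$. Define the channel $\mathcal D$ by $\mathcal D^\dagger(y_0)=p_0(y)$. It is free because $(\mathcal D^\sharp)^\dagger=O\mathcal D^\dagger T^\dagger=p_1$. Finally, $\operatorname{Tr}[p_0(y)\iota_0(x)]=\operatorname{Tr}y_0x_0$ gives $\mathcal D\mathcal E=\mathrm{id}$. ∎

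### B. Rotations as permutations of entries

Fix a rotation $O$ in dimension $d\ge2$, and put $r=d^2-1$. For the rest of this section, implicit constants depend only on $d$. Choose traceless Hermitian matrices $H_1,\dots,H_r$ with $\operatorname{Tr}H_jH_k=d\,\delta_{jk}$. Set $H_j^0=H_j$ and $H_j^1=O(H_j)$. We call the superscript the *side*.

**Lemma 3 (Matching).** *For every sufficiently large multiple $N$ of $d$, there are an integer $R\ge1$ and unitaries $U_{i,t}$ on $\mathbb C^d\otimes\mathbb C^{N/d}$, with $i\in\{0,1\}$ and $1\le t\le R$, such that the vectors*
$$
f^i_{t,v,w}=\Big(\langle v|U_{i,t}^\dagger(H^i_j\otimes I)U_{i,t}|w\rangle\Big)_{j=1}^r\in\mathbb C^r
$$
*have the following properties.*

*(a) All of them, including those with $v=w$, have length at most $N^{-1/4}$.*

*(b) All but $O(RN)$ of the triples $(t,v,w)$ with $v<w$ can be matched one-to-one between the two sides, so that matched vectors differ by at most $N^{-2}$.*

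**Proof.** Fix a side and omit its index. Let $U$ be Haar distributed with columns $u_1,\dots,u_N$, and let $f_{vw}$ be its vectors. Write $\gamma_C$ for the centered, circularly symmetric complex Gaussian law with covariance $C\ge0$. We claim that, for $v\ne w$, the law of $\sqrt{N-1}\,f_{vw}$ is within $O(1/N)$ of $\gamma_I$ in total variation.

Condition on $u_w$, and let $\rho$ be its reduced state on $\mathbb C^d$. Then $u_v$ is uniform on the unit sphere of $u_w^\perp$. We have $f_{vw}=(\langle u_v|\xi_j\rangle)_j$, where $\xi_j$ is the projection of $(H_j\otimes I)u_w$ onto $u_w^\perp$.

Diaconis and Freedman [15] proved that, for $k\le\ell-4$, any $k$ coordinates of a uniform point on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$ are within $2(k+3)/(\ell-k-3)$ of independent standard normal variables in total variation. Take $k=2r$ and $\ell=2(N-1)$. The conditional law of $\sqrt{N-1}\,f_{vw}$ is then within $O(1/N)$ of $\gamma_C$, where
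$$
C_{jk}=\langle\xi_k|\xi_j\rangle=\operatorname{Tr}[\rho H_kH_j]-\operatorname{Tr}[\rho H_k]\operatorname{Tr}[\rho H_j].
$$
The first two moments of a random unit vector give
$$
\mathbb E\rho=I/d,\qquad \mathbb E\|\rho-I/d\|_2^2=\frac{d^2-1}{d(N+1)} .
$$
Thus $\mathbb EC=I+O(1/N)$ and $\mathbb E\|C-I\|^2=O(1/N)$.

Near $C=I$, the Gaussian density is twice continuously differentiable in $C$ as an element of $L^1$. There is therefore a linear map $\Lambda$ with
$$
\|\gamma_C-\gamma_I-\Lambda(C-I)\|_{\rm TV}=O(\|C-I\|^2).
$$
This bound extends to all $C\ge0$, since its left side is $O(1+\|C-I\|)$. Averaging over $u_w$ proves the claim.

Each coordinate of $f_{vw}$ is a mean-zero, $O(1)$-Lipschitz function of the uniform unit vector $u_v$, conditionally on $u_w$ when $v\ne w$. Lévy's concentration inequality and a union bound show that (a) fails for $U$ with probability $O(N^2e^{-c\sqrt N})$, for some $c>0$. Condition $U$ on (a). The laws of $f_{vw}$ on the two sides are still within $O(1/N)$ of each other.

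Partition the unit ball of $\mathbb C^r$ into finitely many cells of diameter at most $N^{-2}$. Sample $R$ independent conditioned unitaries on each side, and match as many triples as possible within each cell. By the law of large numbers, for large $R$ some sample leaves only an $O(1/N)$ fraction of the $R\binom N2$ triples unmatched. ∎

### C. Permutations of entries as partial transposes

Let $W_0,W_1$ be disjoint finite sets, each partitioned into *blocks*. A *link* is a quadruple $(v,w;v',w')$ in which $v\ne w$ belong to one block of $W_0$ and $v'\ne w'$ belong to one block of $W_1$.

**Lemma 4 (Labelling).** *Let $E$ be a set of links in which no unordered pair $\{v,w\}$ or $\{v',w'\}$ occurs twice. There are a nonempty finite set $Z$ and an injection $\lambda$ from $(W_0\cup W_1)\times Z$ into the product basis of a bipartite system such that every link in $E$ satisfies*
$$
\Gamma\Big(\sum_{z\in Z}|\lambda(v,z)\rangle\langle\lambda(w,z)|\Big)=\sum_{z\in Z}|\lambda(v',z)\rangle\langle\lambda(w',z)| . \tag{2}
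$$

**Proof.** We first reduce to the case in which the elements carry labels $a(u),b(u)$ with these properties:

- **(L1)** Every link satisfies $a(v')=a(v)$, $a(w')=a(w)$, $b(v')=b(w)$, and $b(w')=b(v)$.
- **(L2)** Each of $a$ and $b$ is injective on every block.
- **(L3)** No pair $(a(u),b(u))$ occurs in both $W_0$ and $W_1$.

Let $N$ bound the block sizes. Assign to the elements $u$ of each block distinct standard basis columns $\alpha_u\in\mathbb F_2^N$. For $u\in W_i$, define the row $\beta_u=\alpha_u^{\mathsf T}+i\,(1,\dots,1)$. Within a block of $W_i$, we have $\beta_w\alpha_v=\delta_{vw}+i$.

For a link $e$, both $(\alpha_v,\alpha_w;\beta_v,\beta_w)$ and $(\alpha_{v'},\alpha_{w'};\beta_{w'},\beta_{v'})$ are thus biorthogonal systems. Each splits $\mathbb F_2^N$ into the span of its columns and the common kernel of its rows. Consequently, some $g_e\in G=\mathrm{GL}_N(\mathbb F_2)$ satisfies
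$$
g_e\alpha_{v'}=\alpha_v,\qquad g_e\alpha_{w'}=\alpha_w,\qquad \beta_vg_e=\beta_{w'},\qquad \beta_wg_e=\beta_{v'} .
$$
Replace every block $B$ by the blocks $B\times\{g\}$, for $g\in G$. Replace $e$ by the links
$$
\big((v,g),(w,g);(v',gg_e),(w',gg_e)\big),\qquad g\in G.
$$
Still no pair occurs twice. The labels $a(u,g)=g\alpha_u$ and $b(u,g)=\beta_ug^{-1}$ satisfy (L1) and (L2). They satisfy (L3) because $b(u,g)a(u,g)=1+i$ on side $i$. A solution for the enlarged data gives one for the original data, by absorbing $G$ into $Z$ and summing (2) over $g$. This completes the reduction.

It remains to make the labels injective. We use the mod-two homology cover of the graph of blocks and links, a standard construction in geometric group theory (see, e.g., [16]). Put $Z=\mathbb F_2^E$. Write $[u]$ for the block of $u$, viewed as a basis vector over $\mathbb F_2$, and define the linear boundary map by $\partial e=[v]+[v']$. Let $E_a$ and $E^b$ be the sets of links in which the labels $a$ and $b$ occur. Define $\lambda(u,z)$ by giving Alice and Bob, respectively, the labels
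$$
\tilde a(u,z)=\big(a(u),\ z|_{E\setminus E_{a(u)}},\ \partial z+[u]\big),\qquad
\tilde b(u,z)=\big(b(u),\ z|_{E\setminus E^{b(u)}}\big).
$$
For every link $e$, these labels satisfy the identities (L1) on the quadruple
$$
\big((v,z),(w,z);(v',z+e),(w',z+e)\big).
$$
Since $\Gamma$ exchanges Bob's labels in the ket and the bra, summing over $z$ gives (2).

Suppose that $\lambda(u,z)=\lambda(\hat u,\hat z)$, and let $a,b$ be the common first components of the two labels. By (L3), $u$ and $\hat u$ lie in the same $W_i$. The vector $y=z+\hat z$ is supported on $E_a\cap E^b$ and satisfies $\partial y=[u]+[\hat u]$.

Consider a link $e\in E_a\cap E^b$ and its block $B$ in $W_{1-i}$. By (L1) and (L2), its pair in $B$ contains the unique element of $B$ labelled $a$ and the unique element labelled $b$. These elements are distinct by (L3). Hence $e$ is the only link of $E_a\cap E^b$ meeting $B$, and $y_e=(\partial y)_B=0$. Thus $y=0$ and $[u]=[\hat u]$. Property (L2) now gives $u=\hat u$. ∎

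### D. Encoding and decoding

**Proposition 5 (Intertwining).** *For every rotation $O$ and $\eta>0$, there are a bipartite system $M$, $*$-homomorphisms $\phi_0,\phi_1$ from the $d\times d$ matrices to operators on $M$, and Hermiticity-preserving linear maps $\Delta_0,\Delta_1$ on the traceless matrices, with the following properties. The projectors $P_i=\phi_i(I)$ are diagonal and have the same rank $dm>0$. For all traceless $x$ and all $i,j$,*
$$
\Gamma\big(\phi_0(x)+\Delta_0(x)\big)=\phi_1(O(x))+\Delta_1(x),\qquad \Delta_0(x)P_0=0, \tag{3}
$$
$$
\|\Delta_i(H_j)\|_\infty\le\eta,\qquad \|\Delta_i(H_j)\|_{\ell_1}\le\eta m, \tag{4}
$$
$$
\|P_0-P_1\|_{\ell_1}\le\eta m. \tag{5}
$$

**Proof.** Take the data of Lemma 3. Give $W_i$ one large block $\{(t,v):1\le v\le N\}$ for each $t$. Every matched pair of triples defines a link. For every unmatched triple, add a small block of two elements on the opposite side, and link the triple to it. Every pair within a block now occurs in exactly one link.

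Apply Lemma 4. Identify a matrix $F$ indexed by $W_i$ with the operator $\sum_{v,w,z}F_{vw}|\lambda(v,z)\rangle\langle\lambda(w,z)|$. Let $\phi_i(x)$ equal $U_{i,t}^\dagger(x\otimes I)U_{i,t}$ on the $t$th large block of $W_i$, and zero elsewhere. Then $dm=RN|Z|$.

Let $\Delta_0(H_j)$ vanish outside the small blocks of $W_0$. On the small block linked to a triple with vector $f$, let it equal
$$
\begin{pmatrix}0&f_j\\ \bar f_j&0\end{pmatrix}.
$$
Define $\Delta_1$ by the first equation in (3). The partial transpose fixes the diagonal and, by (2) and its adjoint, moves the other entries along their links. Therefore $\Delta_1(H_j)$ consists of three parts:

- the difference of the diagonals of $\phi_0(H_j)$ and $\phi_1(O(H_j))$, with entries of modulus at most $N^{-1/4}$;
- the $O(RN)$ small blocks of $W_1$, with entries of modulus at most $N^{-1/4}$;
- the matching errors in the large blocks of $W_1$, with entries of modulus at most $N^{-2}$.

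Each part has operator norm $O(N^{-1/4})$ and $\ell_1$ norm $O(mN^{-1/4})$. The same is true of $\Delta_0(H_j)$. Injectivity of $\lambda$ also gives
$$
P_0P_1=0,\qquad \Delta_0(x)P_0=\Delta_0(x)P_1=0. \tag{6}
$$

To obtain (5), we use a telescoping sum of the kind familiar from catalysis and embezzlement [17]. Replace $M$ by $M^{\otimes L}$, and replace each value $F$ of $\phi_i$ or $\Delta_i$ by
$$
\widehat F=\sum_{k=1}^LP_1^{\otimes(k-1)}\otimes F\otimes P_0^{\otimes(L-k)} . \tag{7}
$$
This operation commutes with $\Gamma$. By (6), the summands of $\widehat\phi_i$ have orthogonal supports, so $\widehat\phi_i$ is a $*$-homomorphism with $\widehat m=Lm(dm)^{L-1}$. Equation (6) also gives $\widehat\Delta_0(x)\widehat P_0=0$, so (3) persists.

The operator norms in (4) grow by at most a factor $L$, and the $\ell_1$ norms divided by $m$ do not grow. Finally,
$$
\|\widehat P_0-\widehat P_1\|_{\ell_1}=\|P_0^{\otimes L}-P_1^{\otimes L}\|_{\ell_1}=2d\,\widehat m/L .
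$$
Choose $L\ge2d/\eta$, and then choose $N$ sufficiently large. ∎

**Proof of Theorem 1.** By Proposition 2 and (F1), it suffices to treat $\mathsf S_O$. Apply Proposition 5 with small $\eta$, write $x^\circ=x-\operatorname{Tr}[x]I/d$, and define
$$
\mathcal E(x)=\frac{\phi_0(x)}m,\qquad
\mathcal D^\dagger(y)=\phi_0(y)+\frac{\operatorname{Tr}y}d(I-P_0)+\Delta_0(y^\circ).
$$
The last two terms are supported on $I-P_0$, and their sum is CP by (F2). Thus $\mathcal E$ and $\mathcal D$ are channels. Since $\operatorname{Tr}[\mathcal D^\dagger(y)\mathcal E(x)]=\operatorname{Tr}yx$, we have $\mathcal D\mathcal E=\mathrm{id}$.

By (3),
$$
(\mathcal D^\sharp)^\dagger(y)=\Gamma\mathcal D^\dagger O^{-1}(y)=\phi_1(y)+\frac{\operatorname{Tr}y}d(I-P_1)+\Delta_1(O^{-1}y^\circ).
$$
For small $\eta$, adding $\varepsilon\operatorname{Tr}[y]I/d$ makes this map CP, by (4) and (F2). The added term is $\varepsilon$ times the adjoint of $\mathcal Q^\sharp$, where $\mathcal Q$ is the free channel with constant output $I/d$. Hence $\mathcal D$ is $\varepsilon$-free.

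Similarly, $\mathcal E^\sharp=\phi_1/m+\Xi$, where
$$
m\,\Xi(x)=\frac{\operatorname{Tr}x}d(P_0-P_1)+(\Delta_1-\Gamma\Delta_0)(O^{-1}x^\circ).
$$
By (4) and (5), $\|J^\Xi\|_{\ell_1}=O(\eta)$, which is at most $\varepsilon$ for small $\eta$. Define a diagonal operator $\omega$ on $M$ by
$$
\omega_{\alpha\alpha}=\sum_{j,k,\beta}\big|J^\Xi_{(j,\alpha),(k,\beta)}\big| .
$$
Diagonal dominance gives $J^\Xi+I\otimes\omega\ge0$, and $\operatorname{Tr}\omega\le\varepsilon$. Increase $\omega$ to a diagonal operator of trace $\varepsilon$. The channel with constant output $\omega/\varepsilon$ is free, and it shows that $\mathcal E$ is $\varepsilon$-free. ∎

## IV. REALIZATION OF PPT COMBS

**Theorem 6 (Realization).** *Let $J$ be a PPT comb with any finite number of rounds.*

*(a) There is a sequence of PPT networks whose Choi operators converge to $J$.*

*(b) If $J>0$ and $J^\Gamma>0$, then $J$ is realized exactly by a PPT network with finite-dimensional memories.*

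**Proof.** We carry out the usual realization [10, 11] for both $J$ and $J^\Gamma$, and regard the two resulting memories as one twisted system.

A suitable multiple of the identity is a PPT comb. By mixing with it, we may assume in (a) that $J,J^\Gamma>0$. The fully transposed operators $G_k=J_k^{\mathsf T}$ then satisfy $G_k,G_k^\Gamma>0$.

Let $S_0$ be trivial and $S_k=S_{k-1}X_kY_k'$, where $Y_k'$ is a copy of the bipartite system $Y_k$. Regard $G_k$ as an operator on $S_k$, and define
$$
\mathcal F_k(\xi)=G_k^{1/2}\xi G_k^{1/2},\qquad
\mathcal F_k'(\xi)=(G_k^\Gamma)^{1/2}\xi(G_k^\Gamma)^{1/2},\qquad
T_k=\mathcal F_k'\,\Gamma\,\mathcal F_k^{-1}.
$$
The bijection $T_k$ preserves Hermiticity. It preserves trace because $\operatorname{Tr}G_k^\Gamma\xi^\Gamma=\operatorname{Tr}G_k\xi$. Also $T_k(G_k)=G_k^\Gamma>0$. Thus $T_k$ defines a twisted system $\mathsf S_k$.

Let $\mathcal W_k(\xi)=\xi\otimes\Omega_{Y_k'Y_k}$, with $\Omega=\sum_{j,l}|jj\rangle\langle ll|$, viewed as a map from $S_{k-1}X_k$ to $S_kY_k$. It is CP. It commutes with $\Gamma$, because $\Omega$ is a product of a factor held by Alice and a real symmetric factor held by Bob. Omitting identity maps, put
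$$
\mathcal G_k=\mathcal F_k\mathcal W_k\mathcal F_{k-1}^{-1}.
$$
By (1), $\operatorname{Tr}[G_k\mathcal W_k(\xi)]=\operatorname{Tr}[G_{k-1}\xi]$, so $\mathcal G_k$ is a channel. It is a free channel from $\mathsf S_{k-1}\otimes X_k$ to $\mathsf S_k\otimes Y_k$, since
$$
\mathcal G_k^\sharp=\mathcal F_k'\mathcal W_k(\mathcal F_{k-1}')^{-1}
$$
is CP. In the serial composition of the $\mathcal G_k$, the intermediate maps $\mathcal F_k$ cancel. Tracing out $S_n$ leaves the channel
$$
\xi\longmapsto\operatorname{Tr}_{S_n}\big[J^{\mathsf T}(\xi\otimes\Omega_{Y_1'Y_1}\otimes\cdots\otimes\Omega_{Y_n'Y_n})\big],
$$
whose Choi operator is $J$.

For $1\le k<n$, Theorem 1 and (F1) supply bipartite systems $M_k$ and free channels $\mathcal E_k:\mathsf S_k\to M_k$ and $\mathcal D_k:M_k\to\mathsf S_k$ with $\|\mathcal D_k\mathcal E_k-\mathrm{id}\|_\diamond\le4\varepsilon$. Set $\mathcal D_0=\mathrm{id}$ and $\mathcal E_n=\operatorname{Tr}$. The channels
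$$
\mathcal P^{(k)}=\mathcal E_k\,\mathcal G_k\,\mathcal D_{k-1}
$$
are free channels between bipartite systems, so they form a PPT network. Its serial composition is within $4(n-1)\varepsilon$ of the desired channel in diamond norm. This proves (a).

The set of combs realized by PPT networks is convex, since the parties can store a shared random choice of network in their memories. By (a), its closure is the set of all PPT combs. A convex set in finite dimension has the same relative interior as its closure [18, Theorem 6.3]. A comb with $J,J^\Gamma>0$ is interior to the PPT combs within the affine space defined by (1). This proves (b). ∎

## V. A PPT SUPERCHANNEL WITHOUT AN EXACT REALIZATION

The positivity assumption in Theorem 6(b) cannot be removed. Our example uses the double-trine states of Peres and Wootters [19]. For $k=0,\dots,5$, let $\psi_k$ be the projector onto $(|0\rangle+e^{i\pi k/3}|1\rangle)/\sqrt2$. Then
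$$
\frac13\sum_{k\ \rm even}\psi_k^{\otimes2}=\frac13\sum_{k\ \rm odd}\psi_k^{\otimes2}=\sigma:=\frac14|00\rangle\langle00|+\frac12\Psi+\frac14|11\rangle\langle11|,
$$
where $\Psi$ projects onto $(|01\rangle+|10\rangle)/\sqrt2$. Give Alice the qubit inputs $X_1,X_2$, and give Bob the qubit output $Y_1$ and the qutrit output $Y_2$. Define
$$
J_\triangle=\frac23\sum_{y=0}^1\sum_{z=0}^2(\psi_{2z+y}^{\otimes2})_{X_1Y_1}\otimes|y\rangle\langle y|_{X_2}\otimes|z\rangle\langle z|_{Y_2}.
$$
This is a comb with $J_1=2\sigma$. It is separable between Alice and Bob, and hence PPT. Its first round is a measure-and-prepare channel. In the second round, Alice chooses which of two trine measurements is to account for the first round, and Bob receives its outcome.

**Theorem 7 (No exact realization).**

*(a) No two-round network whose first channel is PPT realizes $J_\triangle$. This remains true with an arbitrary second channel and with memories on separable infinite-dimensional Hilbert spaces.*

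*(b) The comb $J_\triangle$ has positive distance from the set of combs realized by networks with finite-dimensional memory whose first channel is a separable operation.*

**Proof.** We have $\psi_k^{\otimes2}=\sum_{l=-2}^2e^{i\pi kl/3}B_l$, where the nonzero matrices $B_l$ occupy disjoint sets of entries. Fourier inversion on $\mathbb Z_6$ gives
$$
\sum_{k=0}^5(-1)^kc_k\,\psi_k^{\otimes2}=0\quad\Longrightarrow\quad c_0=\dots=c_5. \tag{8}
$$
For any two-round network, let $\rho_{SM}$ be the normalized Choi state of its first channel, where $S=X_1Y_1$. Feeding $|y\rangle$ to the second channel and measuring $z$ defines a measurement $\{E_{2z+y}\}_z$ on $M$. The operators $\sigma_k=\operatorname{Tr}_M[E_k\rho]$ are linear functions of the realized comb. For $J_\triangle$ they equal $\psi_k^{\otimes2}/3$.

(a) Suppose that the network realizes $J_\triangle$, and purify $\rho$ on a system $R$. Outcome $k$ leaves $S$ in a pure state, so it leaves $SR$ in a product state $\psi_k^{\otimes2}\otimes\tau_k$. Both measurements leave the same average state on $SR$. Applying (8) to matrix elements shows that all $\tau_k$ are equal. Thus $\rho_{SR}=\sigma\otimes\tau$ for a state $\tau$.

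For a Hermitian operator $F$ on $S$, put $\rho_F=\operatorname{Tr}_S[F\rho_{SM}]$. Write the purification as a Hilbert–Schmidt matrix $C$ with $\rho_{SR}=CC^\dagger$. Then $\rho_F=(C^\dagger FC)^{\mathsf T}$, and so
$$
\operatorname{Tr}[\rho_F\rho_G]=\operatorname{Tr}[F\sigma G\sigma]\operatorname{Tr}\tau^2 .
$$
Take $F=|01\rangle\langle01|$ and $G=(\Phi^-)^\Gamma$, where $\Phi^-$ projects onto $(|00\rangle-|11\rangle)/\sqrt2$. We have $\sigma F\sigma=\Psi/8$ and $\operatorname{Tr}\Psi G=-1/2$. Hence
$$
\operatorname{Tr}[\rho_F\rho_G]=-\tfrac1{16}\operatorname{Tr}\tau^2<0.
$$
On the other hand, $F^\Gamma,G^\Gamma\ge0$. If $\rho^\Gamma\ge0$, then $\rho_F^\Gamma=\operatorname{Tr}_S[F^\Gamma\rho^\Gamma]$ and $\rho_G^\Gamma$ are positive semidefinite. The map $\Gamma$ is a Hilbert–Schmidt isometry in infinite dimension as well, so $\operatorname{Tr}[\rho_F\rho_G]=\operatorname{Tr}[\rho_F^\Gamma\rho_G^\Gamma]\ge0$. This is a contradiction.

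(b) Let $\mathcal K$ be the set of families $(\sigma_k)_{k=0}^5$ of positive semidefinite operators on $S$ whose even and odd sums equal the same product state. This set is compact, and so is its convex hull. If $\rho$ is separable between Alice and Bob, its family belongs to that hull.

Suppose that $(\psi_k^{\otimes2}/3)_k$ belonged to the hull. Every family occurring in the convex combination would have $\sigma_k=c_k\psi_k^{\otimes2}$, because these operators have rank one. By (8) and normalization, $c_k=1/3$. This is impossible because $\sigma$ is not a product state. Compactness now gives a positive distance. ∎

**Remark 2.** By Theorem 6, PPT networks do approximate $J_\triangle$. Their memory dimension must diverge, since networks of bounded dimension form a compact set. Their first channels must also eventually have bound entangled Choi states, although $J_\triangle$ is separable. This resembles the approximation of private states by PPT states [20]. A different gap between separability of a process and its implementations appears in [21].

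## VI. ADAPTIVE PROTOCOLS AND EXACT SEQUENTIAL COST

### A. Tightness of the semidefinite relaxations

**Corollary 8.** *For fixed input and output systems, the supremum of a continuous function of the Choi operator over PPT networks equals its maximum over PPT combs. Every lower semicontinuous function of bipartite channels that does not increase under two-round PPT networks does not increase under any PPT superchannel.*

**Proof.** Both statements follow from Theorem 6(a), together with compactness of the set of PPT combs. ∎

For example, consider $n$ adaptive uses of a bipartite channel $\mathcal N$, interleaved with PPT channels. The protocol is a network with $n+1$ rounds and trivial $X_1$, and the $k$th channel use maps $Y_k$ to $X_{k+1}$. Let $\Phi^K$ be the maximally entangled state of Schmidt rank $K$. The supremum of the achievable fidelity with $\Phi^K$, over all protocols and all memory sizes, is the semidefinite program
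$$
\max\Big\{\operatorname{Tr}\Big[J\Big(\big((J^{\mathcal N})^{\mathsf T}\big)^{\otimes n}\otimes\Phi^K_{Y_{n+1}}\Big)\Big]:\ J\text{ is a PPT comb}\Big\}.
$$
Likewise, the PPT conversion distances of [8] and the optimal values for the PPT testers of [9] are approached by PPT networks.

### B. Exact sequential simulation

Let $J$ be any comb. A *sequential simulation with Schmidt rank $K$* is a PPT network whose first round receives $\Phi^K$ as an additional input. Let $K(J)$ be the least rank that permits an exact simulation of $J$. For $J=(J^{\mathcal N})^{\otimes n}$, the number $\log_2K(J)$ is the $n$-shot exact sequential cost defined in [2] for point-to-point channels.

Define
$$
\mu(J)=\min\big\{\mu\ge1:\ -(\mu-1)Q^\Gamma\le J^\Gamma\le(\mu+1)Q^\Gamma\text{ for some comb }Q\big\}. \tag{9}
$$
The constraints are feasible for large $\mu$ with $Q\propto I$, and they are semidefinite for each fixed $\mu$. For a single round they are the one-shot constraints of [2].

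**Theorem 9 (Sequential cost).** *For every comb $J$, the least Schmidt rank that permits sequential simulation with arbitrarily small error is $\lceil\mu(J)\rceil$. If $J>0$, then the exact cost satisfies*
$$
\lceil\mu(J)\rceil\le K(J)\le\lfloor\mu(J)\rfloor+1 .
$$

**Proof.** We combine the one-shot argument of [2] with Theorem 6. Suppose that rank $K$ permits arbitrarily small error. By compactness, some PPT comb gives exactly $J$ on the additional input $\Phi=\Phi^K$.

If $K=1$, take $Q=J$. Otherwise, let $Q$ be the comb obtained on the input $\Phi^\perp=(I-\Phi)/(K^2-1)$. With $F$ the swap operator,
$$
\big(\Phi+(K-1)\Phi^\perp\big)^\Gamma=\frac{I+F}{K+1}\ge0,\qquad
\big((K+1)\Phi^\perp-\Phi\big)^\Gamma=\frac{I-F}{K-1}\ge0 .
$$
Inserting these two operators into the PPT comb gives the constraints in (9) with $\mu=K$. Hence $K\ge\mu(J)$.

Conversely, let $K\ge\mu(J)$ be an integer, and take an optimal $Q$. The constraints imply $Q^\Gamma\ge0$, so they also hold with $\mu=K$. The operator
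$$
\widehat J=\Phi\otimes J+(I-\Phi)\otimes Q
$$
is a comb that gives $J$ on input $\Phi$. Its partial transpose is
$$
\widehat J^{\,\Gamma}=\frac{I+F}{2K}\otimes\big((K-1)Q^\Gamma+J^\Gamma\big)+\frac{I-F}{2K}\otimes\big((K+1)Q^\Gamma-J^\Gamma\big)\ge0 .
$$
Theorem 6(a) gives simulations with arbitrarily small error.

Now assume $J>0$ and $K>\mu(J)$. Mix $Q$, with a small weight $\delta>0$, with the comb proportional to $I$. Choose $\delta$ so that $(1-\delta)(K\pm1)\ge\mu(J)\pm1$. The new $Q$ and both brackets above are positive definite. Thus $\widehat J>0$ and $\widehat J^{\,\Gamma}>0$, and Theorem 6(b) gives an exact simulation. ∎

## VII. CONCLUDING REMARKS

The operational and semidefinite definitions of PPT protocols differ, but only on the boundary of the set of PPT combs. They therefore give the same optimal value for every continuous figure of merit. This agreement comes from the universality of the partial transpose, and it fails for separable operations.

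Several questions remain. Our memories are extremely large, and we have not determined the dimension needed for a given error. We do not characterize the boundary combs that have exact realizations. We also do not know how far the exact sequential cost can exceed $\lceil\mu(J)\rceil$ when $J$ is singular.

## APPENDIX: ANY NUMBER OF PARTIES

For $p$ parties, let $\Sigma$ be the set of subsets of $\{2,\dots,p\}$, with $0$ denoting the empty set. Let $\Gamma_s$ transpose the parties in $s$. A channel or comb is PPT if its Choi operator is positive semidefinite under every $\Gamma_s$, which covers all bipartitions.

A twisted system now consists of maps $T_s:\mathcal A_0\to\mathcal A_s$ as in Definition 3, with $T_0=\mathrm{id}$ and a common state $\sigma$. The conditions in Definition 4 are imposed for every $s$, with a common $\mathcal Q$.

**Theorem 10.** *With these definitions, Theorems 1 and 6 hold for every $p\ge2$. The hypothesis of Theorem 6(b) becomes $\Gamma_s(J)>0$ for all $s\in\Sigma$.*

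**Proof.** There is now one side for each $s\in\Sigma$. We give the changes to each step.

*Dilation and matching.* In Proposition 2, take $K_s=K\prod_{t\ne s}h_t$. For every $s\ne0$, define $\tau_s$ and $\Theta_s$ as on side 1. Choose $\|C_s(y)\|_2^2=\sum_{t\ne s}q_t(y)$. This gives rotations $O_s$ that all fix $\Pi$.

In Lemma 3, form tuples within each cell, taking one triple from every side. All the laws are within $O(1/N)$ of the same Gaussian, so $O(RN)$ triples remain. Constants may now depend on $p$. Link each remaining triple to a new small block on every other side.

*Labelling.* A link is now a family $e=(v_s,w_s)_{s\in\Sigma}$. We need labels $a_1,\dots,a_p$ such that $(a_j(v_s),a_j(w_s))$ equals $(a_j(v_0),a_j(w_0))$, in reversed order exactly when $j\in s$.

Take $G=\mathrm{GL}_N(\mathbb F_2)^{p-1}$. For $u\in W_s$, set
$$
a_1(u,g)=(g_j\alpha_u)_{j\ge2},\qquad a_j(u,g)=\big(\alpha_u^{\mathsf T}+\mathbf 1_{j\in s}(1,\dots,1)\big)g_j^{-1}\quad(j\ge2).
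$$
The biorthogonality argument in each coordinate gives elements $g_{e,s}\in G$, with $g_{e,0}$ the identity. The lifted links $\big((v_s,gg_{e,s}),(w_s,gg_{e,s})\big)_s$ satisfy the required identities. Each label is injective on blocks, and the tuple of labels determines $s$.

Next take $Z=\mathbb F_2^{E\times\Sigma}$ and $\partial(e,s)=[v_s]+e$, with values in the $\mathbb F_2$-span of the blocks and links. Party $j$'s refined label consists of $a_j(u)$, the coordinates of $z$ at links not containing that label, and $\partial z+[u]$. Using $z+(e,s)$ on side $s$ proves the analogue of (2).

If two refined labels on side $s$ coincide, the difference $y$ of their $z$ coordinates is supported on links containing all $p$ labels. In a block on a side $t\ne s$, the elements carrying these labels cannot all be equal, so they determine at most one such link. The block coordinates of $\partial y$ give $y_{e,t}=0$ for all $t\ne s$. The link coordinates then give $y_{e,s}=0$. Injectivity follows as before.

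*Aligning the projectors.* Initially, the $P_s$ are mutually orthogonal and are annihilated by $\Delta_0(x)$. Treat the sides $t\ne0$ one at a time, applying (7) to all maps with $P_t$ in place of $P_1$.

An untreated projector $P_t$ is orthogonal to all the others, so the summands of each $\widehat\phi_s$ have orthogonal supports. The step makes $\|P_t-P_0\|_{\ell_1}/m\le2d/L$ and does not increase this ratio for any other side. The remaining untreated projectors stay orthogonal to all the others, and $\Delta_0(x)$ still annihilates every projector. Operator norms grow by at most $L^{|\Sigma|-1}$ in total, which is absorbed by taking $N$ large.

*Conclusion.* The proof of Theorem 1 now applies to each $s$. Summing the diagonal operators $\omega$ over $s$ gives a common $\mathcal Q$. In Theorem 6, use $\Gamma_s(G_k)$ and $\Gamma_s$ to define $T_{k,s}$. The map $\mathcal W_k$ commutes with every $\Gamma_s$, and the rest of the proof is unchanged. ∎
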